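# On the Conditional Optimality of Greedy Least Squares among Polynomial-Time Feature Selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the nonzero coefficients of a sparse linear model must be for an efficient algorithm to identify them. The noise is Gaussian with variance $\sigma^2$, and at most $(\ln d)^2$ of the $d$ normalized features are relevant. The relevant set has irrepresentable constant at most $\mu$ and smallest eigenvalue at least $\rho$, for fixed $\rho,\mu\in(0,1)$. By a theorem of Zhang (2009), greedy least squares regression on $n$ observations succeeds once the coefficients exceed
$$(1+o(1))\,\frac{\sigma\sqrt{2\ln d/n}}{\rho(1-\mu)}.$$
We prove that this bound, including its leading constant, is optimal among all polynomial-time algorithms in the worst case over such designs. The result is conditional on the unbalanced expansion assumption of Applebaum, Barak and Wigderson, for large constant degrees. At any fixed fraction of the bound, no polynomial-time algorithm can guarantee even a constant proportion of the relevant features.

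The obstruction is computational: an exhaustive search succeeds at $\sqrt{\rho(1-\mu^2)}$ times the bound. We also prove an unconditional detection lower bound, at the same threshold, for sums of statistics that each involve a small number of features.

## 1. Introduction

Consider a design matrix $X=[\mathbf x_1,\dots,\mathbf x_d]\in\mathbb R^{n\times d}$ and a response
$$\mathbf y=X\bar\beta+\mathbf z,\qquad \mathbf z\sim N(0,\sigma^2I).\tag{1}$$
We wish to recover $\bar F=\{j:\bar\beta_j\ne0\}$. Write $s=|\bar F|$ and $\beta_{\min}=\min_{j\in\bar F}|\bar\beta_j|$.

For an index set $F$, let $X_F$ be the corresponding submatrix and $\Pi_F$ the orthogonal projection onto its column space. The classical theory of feature selection rests on two quantities:
$$\mu_X(F)=\max_{j\notin F}\|(X_F^TX_F)^{-1}X_F^T\mathbf x_j\|_1,\qquad \rho_X(F)=\lambda_{\min}(X_F^TX_F/n).$$
The inequality $\mu_X(\bar F)<1$ is the target independent irrepresentable condition. Given bounds $\mu_X(\bar F)\le\mu$ and $\rho_X(\bar F)\ge\rho$, define
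$$b_*=\frac{\sigma\sqrt{2\ln d/n}}{\rho(1-\mu)}.\tag{2}$$

Zhang (2009) showed that greedy least squares regression recovers $\bar F$ when $\beta_{\min}$ is of order $b_*$. He pointed out that another method could improve on this only in the constant and in the dependence on $\rho$ and $\mu$. These factors are the whole price of correlation between features, and they can be arbitrarily large. This paper shows that, under a hardness assumption from cryptography, no efficient method improves any of them.

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the induced operator norms. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $[N]=\{1,\dots,N\}$. Algorithms may be randomized. As is customary in average-case reductions, real arithmetic and Gaussian sampling have unit cost; see Ma and Wu (2015) for a treatment of discretization.

## 2. Related work

Figure 1 gives the greedy procedure, also called orthogonal matching pursuit. Tropp (2004) proved that $\mu_X(\bar F)<1$ suffices for it in the absence of noise. Zhang (2009) treated stochastic noise, and noted that Lasso, analyzed by Zhao and Yu (2006), can require coefficients larger by a factor $\sqrt s$ under the same conditions. Amiraz et al. (2019) proved tightness results for the greedy procedure under mutual incoherence. Those results concern one algorithm.

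> **Input:** $X$, $\mathbf y$ and a threshold $\epsilon>0$. Start from $F=\emptyset$.
>
> 1. Compute $c_j=|\mathbf x_j^T(I-\Pi_F)\mathbf y|/\|\mathbf x_j\|_2$ for every $j$.
> 2. If $\max_jc_j\le\epsilon$, return $F$. Otherwise add a maximizer to $F$ and go to step 1.
>
> Figure 1: Greedy least squares regression.

Lower bounds against all efficient algorithms have been proved for designs without an irrepresentable condition. Y. Zhang et al. (2014) bounded the prediction error of estimators with $s$-sparse output, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. Their bound is tight in the restricted eigenvalue up to a small power of $s$. Gao and Aragam (2025) transferred it to feature selection, for restricted eigenvalues that are polynomially small in $s$. Gupte et al. (2024) gave reductions from lattice problems. Lin et al. (2026) gave a conditional lower bound on the support size needed in sparse least squares optimization.

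The closest constructions are those of Buhai et al. (2024) and Kelner et al. (2024). They derive a gap between $s$ and $s^2$ samples for prediction from sparse PCA with a negative spike. We borrow their idea that a hidden near-cancellation among columns makes regression hard. To our knowledge, none of these papers imposes the irrepresentable condition, addresses the margin $1-\mu$, or identifies a leading constant.

Our reduction starts from the problem of Applebaum et al. (2010). It uses color coding (Alon et al., 1995), soft covering by a random codebook (Wyner, 1975), and an amplification step in the spirit of Hirahara and Shimizu (2023). The unconditional bound uses the coordinate degree framework (Kunisky, 2024) with the conditioning device of Bandeira et al. (2022). What is new is a family of irrepresentable designs that meets (2) with no loss, together with the reduction that produces it.

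## 3. Feature Selection in Polynomial Time

Throughout, $\rho,\mu\in(0,1)$ are fixed. We consider the following problems.

**Assumption 1** *Model (1) holds with $\sigma>0$, and*

- $\|\mathbf x_j\|_2^2=n$ *for all* $j$;
- $\mu_X(\bar F)\le\mu$ *and* $\rho_X(\bar F)\ge\rho$;
- $1\le s\le(\ln d)^2$.

The *shrinking set problem* is to distinguish two distributions of an $m\times D$ array with entries in $[N]$.

- **Null.** The rows are independent, and each is a uniformly random tuple of $D$ distinct elements of $[N]$.
- **Planted.** Start from the null. Choose $q$ rows and $q/3$ elements of $[N]$ uniformly at random, and redraw those rows using only those elements.

The rows are the neighbor lists of a bipartite graph, in which the planted rows form a set that fails to expand. A test is told $N,m,D,q$. For an integer $k\ge1$, call sequences $m(N),q(N)$ *$k$-admissible* if $q\le m\le N^k$, $q$ is a multiple of $6$, $q\to\infty$, and $q=O(\ln N)$.

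**Assumption 2** *There are an integer $k\ge 1$ and $\zeta>0$ with the following property. For infinitely many $D$, there are $k$-admissible $m,q$ for which the two error probabilities of any polynomial-time test sum to at least $\zeta$ for infinitely many $N$.*

This is the decisional unbalanced expansion assumption of Applebaum et al. (2010), taken with large constant degree and at most logarithmic $q$. One may think of $m=N^2$ and $q\approx\ln N$, where exhaustive search takes time $N^{\Theta(\ln N)}$. It is an unproved average-case conjecture.

We will rule out even a weak form of success below $b_*$. For $\delta\in(0,1)$, a *$\delta$-selector* is an algorithm that receives $(X,\mathbf y,\sigma,s)$, returns at most $s$ indices, and has the following guarantee for all large $d$. Whenever Assumption 1 holds and all nonzero coefficients lie in $[(1-\delta)b_*,\,b_*]$, the output contains at least $\delta s$ elements of $\bar F$ with probability at least $\delta$.

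**Theorem 1** *Fix $\rho,\mu,\delta\in(0,1)$.*

1. *Run the algorithm of Figure 1 with $\epsilon=\sigma\sqrt{2\ln(3d\ln d)}/(1-\mu)$. As $d\to\infty$, it returns $\bar F$ with probability tending to one, uniformly over problems that satisfy Assumption 1 and $\beta_{\min}\ge(1+\delta)b_*$.*
2. *If Assumption 2 holds, no $\delta$-selector runs in time polynomial in $n$ and $d$.*

The first claim follows from Zhang (2009). The second follows from the next theorem, which is our main result. It uses no unproved assumption, and is proved in Appendix B.

**Theorem 2** *Fix $\rho,\mu,\delta\in(0,1)$ and an integer $k\ge1$. Suppose that a polynomial-time $\delta$-selector exists. Then for every sufficiently large $D$ and all $k$-admissible $m,q$, the shrinking set problem has a polynomial-time test that accepts with probability $o(1)$ under the null, and with probability at least $1-\delta-o(1)$ under the planted distribution.*

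**Proof of Theorem 1** Let $\hat\beta$ be the least squares estimate on $\bar F$. Let $F$ be the greedy output, and $\beta$ the least squares estimate on $F$. Theorem 2 of Zhang (2009) states that if $\eta<1/2$ and $\epsilon>\sigma\sqrt{2\ln(2d/\eta)}/(1-\mu)$, then with probability at least $1-2\eta$,
$$F\subset\bar F,\qquad \|\beta-\hat\beta\|_2\le\frac{\epsilon}{\rho}\sqrt{\frac{|\bar F\setminus F|}{n}},\qquad \|\hat\beta-\bar\beta\|_\infty\le\sigma\sqrt{\frac{2\ln(2s/\eta)}{n\rho}}.$$
On the other hand, $\|\beta-\hat\beta\|_2\ge|\bar F\setminus F|^{1/2}\min_{j\in\bar F}|\hat\beta_j|$. Hence $F=\bar F$ whenever
$$\beta_{\min}>\frac{\epsilon}{\rho\sqrt n}+\sigma\sqrt{\frac{2\ln(2s/\eta)}{n\rho}}.\tag{3}$$
With $\eta=1/\ln d$, the right side is $(1+o(1))b_*$.

For the second claim, a $\delta$-selector is also a $\delta'$-selector for every $\delta'<\delta$. Theorem 2 with $\delta'<\zeta$ contradicts Assumption 2. ∎

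Thus $b_*$ is a sharp threshold for efficient algorithms under Assumption 2. Just above it, the greedy procedure finds all of $\bar F$ without knowing $s$ or $\rho$. Just below it, no polynomial-time method can guarantee one percent of $\bar F$. This covers backward steps, nonconvex penalties, preconditioning and semidefinite relaxations, whenever they run in polynomial time.

The restriction on $s$ is needed only for the constant. For arbitrary $s\le d$, the right side of (3) is at most $(2+o(1))b_*$. So over the class with no sparsity restriction, the greedy procedure is optimal within a factor of two.

The form of (2) can be read off from the hard instances. Their relevant columns are negatively correlated, and $\bar\beta$ is nearly an eigenvector of their Gram matrix with eigenvalue $\rho$. Up to noise, $\mathbf x_j^T\mathbf y/n$ is about $\rho\beta_{\min}$ for a relevant feature and $\mu\rho\beta_{\min}$ for an irrelevant one. Below $b_*$, the difference is smaller than the largest of the $d$ noise terms. The reduction shows that exploiting the remaining information, which lies in the joint behavior of many columns, would solve the shrinking set problem.

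The theorem also limits prediction, with no requirement that the estimate be sparse.

**Corollary 3** *Let Assumption 2 hold. No polynomial-time algorithm returns, for all large $d$ and all problems satisfying Assumption 1, a vector $\hat{\mathbf f}$ such that with probability at least $1/2$,*
$$\|\hat{\mathbf f}-X\bar\beta\|_2^2\le\Delta^2:=\frac{\sigma^2s\ln d}{200\rho}.$$

**Proof** We build a $\frac12$-selector from such an algorithm. Minimize $\|\beta\|_1$ subject to $\|X\beta-\hat{\mathbf f}\|_2\le\Delta$, and return the $s$ coordinates of largest magnitude.

If $\bar\beta$ is feasible, then $h=\beta-\bar\beta$ satisfies $\|h_{\bar F^c}\|_1\le\|h_{\bar F}\|_1$. Therefore
$$2\Delta\ge\|\Pi_{\bar F}Xh\|_2\ge\sqrt{n\rho/s}\,\big(\|h_{\bar F}\|_1-\mu\|h_{\bar F^c}\|_1\big)\ge\tfrac12(1-\mu)\sqrt{n\rho/s}\,\|h\|_1 .$$
This gives $\|h\|_1\le sb_*/5$. Pair each missed index with a wrongly returned one. Each pair contributes at least $b_*/2$ to $\|h\|_1$, so at most $2s/5$ indices are missed. Since $\|\bar\beta\|_1\le sb_*$ and $2/5<1/2$, it suffices to solve the convex program on a bounded set to inverse polynomial accuracy. ∎

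Best subset selection achieves squared error $O(\sigma^2s\ln d)$ on every design (see Y. Zhang et al., 2014, Proposition 1). Under Assumption 2, efficiency therefore costs a factor of order $1/\rho$, however small $\mu$ is.

## 4. Results without a Hardness Assumption

We first check that the second claim of Theorem 1 is a statement about computation. Consider the search
$$\hat F\in\arg\min\big\{\|(I-\Pi_G)\mathbf y\|_2^2+\Lambda|G|\ :\ X_G\text{ has full column rank},\ \mu_X(G)\le\mu\big\}.$$
Its analysis combines the usual union bound over subsets (Wainwright, 2009) with a bound on the angles between candidate subspaces.

**Theorem 4** *Let Assumption 1 hold, let $\eta\in(0,1/2)$, and take $\Lambda=(1+\mu)\sigma^2(1+\sqrt{2\ln(2d/\eta)})^2$. Then $\hat F=\bar F$ with probability at least $1-2\eta$ if*
$$\beta_{\min}>\sqrt{\frac{\Lambda}{n\rho(1-\mu)}}+\sigma\sqrt{\frac{2\ln(2s/\eta)}{n\rho}}.$$
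*For $\eta=1/\ln d$, the right side is $(1+o(1))\sqrt{\rho(1-\mu^2)}\,b_*$.*

**Proof** Let $G\ne\bar F$ be a candidate, and put $H=G\cap\bar F$, $a=|\bar F\setminus G|$ and $b=|G\setminus\bar F|$. Define the projections
$$U=\Pi_{\bar F}-\Pi_H,\qquad V=\Pi_G-\Pi_H,\qquad W=\Pi_{\bar F\cup G}-\Pi_{\bar F}.$$
The vectors $(I-\Pi_H)\mathbf x_j$, for $j\in\bar F\setminus G$ and for $j\in G\setminus\bar F$, are bases of the ranges of $U$ and $V$. In these bases, $U$ maps the range of $V$ into that of $U$ with $\ell_1$ operator norm at most $\mu_X(\bar F)$. Likewise, $V$ maps back with norm at most $\mu_X(G)$. So the eigenvalues of $UVU$ are at most $\mu^2$, and $\|UV\|_2\le\mu$.

Since $\|U+V\|_2\le1+\|UV\|_2$, and the range of $U+V$ lies in that of the projection $U+W$, we get $U+V\preceq(1+\mu)(U+W)$. Consequently
$$\mathbf y^T(\Pi_{\bar F}-\Pi_G)\mathbf y\ge(1-\mu)\|U\mathbf y\|_2^2-(1+\mu)\|W\mathbf z\|_2^2.$$

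The projection $W$ has rank at most $b$ and depends only on $G\setminus\bar F$. Apply $P(\chi_b^2>b+2\sqrt{bt}+2t)\le e^{-t}$ (Laurent and Massart, 2000) with $t=b\ln(2d/\eta)$. With probability at least $1-\eta$, we have $(1+\mu)\|W\mathbf z\|_2^2<\Lambda b$ for every $G$ with $b\ge1$.

Each coordinate of the least squares estimate $\hat\beta$ on $\bar F$ has variance at most $\sigma^2/(n\rho)$. So with probability at least $1-\eta$, every $j\in\bar F$ has $n\rho(1-\mu)\hat\beta_j^2>\Lambda$. Also $\|U\mathbf y\|_2^2\ge n\rho\sum_{j\in\bar F\setminus G}\hat\beta_j^2$.

On both events, $\mathbf y^T(\Pi_{\bar F}-\Pi_G)\mathbf y>\Lambda(a-b)$, so $G$ has a larger objective than $\bar F$. ∎

The next theorem gives evidence for the threshold $b_*$ that does not depend on Assumption 2. Say that a statistic has *order $r$* if it has the form $f=\sum_{|T|\le r}f_T(X_T,\mathbf y)$, with arbitrary square-integrable terms.

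**Theorem 5** *Fix $\rho,\mu,\delta\in(0,1)$. There is $c>0$ such that, along a sequence $d\to\infty$ with $s\sim(\ln d)^2$, there are distributions $\mathbf P,\mathbf Q$ of $(X,\mathbf y)$ with the following properties.*

- *Under $\mathbf P$, model (1) holds with $(X,\bar\beta)$ independent of $\mathbf z$. With probability tending to one, Assumption 1 holds and $\beta_{\min}\ge(1-\delta)b_*$.*
- *Under $\mathbf Q$, the response is independent of $X$.*
- *Uniformly over statistics $f$ of order $cs$,*
$$|\mathbf E_{\mathbf P}f-\mathbf E_{\mathbf Q}f|\le o(1)\Big(\sqrt{\mathrm{Var}_{\mathbf P}f}+\sqrt{\mathrm{Var}_{\mathbf Q}f}\Big).$$

The proof is in Appendix C. It uses the same instances as Theorem 2.

## 5. Conclusion

If planted shrinking sets are hard to detect, greedy least squares regression attains the exact polynomial-time threshold for feature selection under the irrepresentable condition. This holds for every fixed $\rho,\mu\in(0,1)$, with at most $(\ln d)^2$ relevant features. For every such pair, unlimited computation does strictly better.

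The statement is a worst-case one, over designs that satisfy the conditions at the true support. Other efficient methods may do better on particular designs. We have not determined the leading constant when $s$ grows polynomially in $d$, and we have not derived the lower bound from the planted clique conjecture or from a worst-case assumption.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

C. Amiraz, R. Krauthgamer, and B. Nadler. Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. arXiv:1905.12347, 2019.

B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In *STOC*, 2010.

A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *NeurIPS*, 2022.

C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Annales Scientifiques de l'École Normale Supérieure*, 53, 2020.

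R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.

M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

S. Hirahara and N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. In *STOC*, 2023.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv preprint, 2024.

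B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43:1089–1116, 2015.

J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50:2231–2242, 2004.

M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55:5728–5741, 2009.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21:163–179, 1975.

T. Zhang. On the consistency of feature selection using greedy least squares regression. *Journal of Machine Learning Research*, 10:555–568, 2009.

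Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2006.

## Appendix A. Auxiliary Lemmas

We first fix constants that depend only on $\rho,\mu,\delta$. Let $\theta=1-\delta/2$. Choose $\lambda\in(\rho,1)$ and $\gamma\in(0,\lambda\mu)$ so close to $\rho$ and $\rho\mu$ that $\kappa=\lambda-\gamma$ satisfies $\theta/\kappa>(1-\delta)/(\rho(1-\mu))$. Note that $\kappa>\rho(1-\mu)$. Then choose $0<\alpha\le\min(\kappa,\delta)/16$ so small that
$$\frac{\lambda-5\alpha}{1+3\alpha}\ge\rho,\qquad \Big(\frac\gamma\lambda+\frac{28\alpha}\kappa\Big)\sqrt{\frac{1+3\alpha}{1-3\alpha}}\le\mu,\qquad \frac{\theta\sqrt{1-3\alpha}}{\kappa+\alpha}>\frac{1-\delta}{\rho(1-\mu)}.\tag{4}$$

Consider a sum of at most $L$ independent terms, each a centered product of two mean-zero jointly Gaussian variables of variance at most $2$. By Bernstein's inequality, it exceeds $\alpha L$ with probability at most $e^{-c_0\alpha^2L}$, for an absolute constant $c_0>0$. Put $C=\max\{2/\alpha,\,2/(c_0\alpha^2)\}$.

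The correlations among relevant features will follow a graph of the following kind.

**Definition 6** *A template is a multigraph without loops on $s\ge1/\alpha$ vertices, with all degrees in $[(1-\alpha)D,D]$, whose adjacency matrix satisfies $\|A/D-J/s\|_2\le\alpha$.*

*An array contains the template if its vertices can be assigned to distinct rows, and its edges to disjoint pairs of cells, so that the two cells of each edge lie in the rows of its endpoints and hold equal entries.*

**Lemma 7** *Fix a sufficiently large $D$. With probability tending to one as $q\to\infty$, the planted rows contain a template, and $\sum_a\Delta_a^2\le5qD^2$, where $\Delta_a$ counts the occurrences of $a$ in those rows.*

**Proof** We have $\sum_a\Delta_a^2=qD+2\sum_{i<i'}Y_{ii'}$, where $Y_{ii'}$ is the number of entries shared by planted rows $i$ and $i'$. These variables are pairwise independent, with mean $3D^2/q$ and variance at most $3D^3/q$. Chebyshev's inequality gives the second claim.

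For the first claim, suppose for now that the $qD$ planted cells are independent and uniform on the $q/3$ elements. Pair the cells holding each element by a uniformly random maximum matching. At most $q/3$ cells remain. Pair these uniformly at random, and call the resulting pairs *false*.

The law of the whole matching is invariant under permutations of the cells, so it is uniform. Viewing rows as vertices gives the pairing model of a random $D$-regular multigraph. By Friedman's theorem for this model (Friedman, 2008; Bordenave, 2020), its adjacency matrix satisfies
$$\|A_0-(D/q)J\|_2\le2\sqrt D\tag{5}$$
with probability tending to one. The event that every row has distinct entries has probability bounded away from zero. So (5) also holds with probability tending to one in the planted model, where every loop is a false pair.

Let $U_0$ be the set of rows with more than $\alpha D/4$ cells in false pairs. Then $|U_0|\le4q/(3\alpha D)$. Starting from $U=U_0$, repeatedly add a vertex that has more than $\alpha D/4$ edges into $U$. If $|U|$ reached $2|U_0|>0$, then (5) would give
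$$|U|\,\alpha D/4\le\mathbf 1_U^TA_0\mathbf 1_U\le|U|\big(8/(3\alpha)+2\sqrt D\big),$$
which is false for large $D$. Hence the process ends with $|U|\le8q/(3\alpha D)$.

Delete $U$ and all false pairs. There remain $s\ge q/2$ vertices, each of degree at least $(1-\alpha/2)D$. The false pairs among them form a graph of maximum degree at most $\alpha D/4$. Therefore
$$\|A-(D/s)J\|_2\le2\sqrt D+\alpha D/4+D|U|/q\le\alpha D.\qquad∎$$

We now attach a random regression problem to a template, and call it the *ideal instance*. Let $D$ be fixed, let $d_0\to\infty$ be an integer, and suppose $s\le(\ln d_0)^2$. Label the edges by $[K]$, and set
$$M=\Big\lceil\frac{C\ln d_0}D\Big\rceil,\qquad L=DM,\qquad \tau^2=\frac{2\theta^2\ln d_0}L\le\alpha,\qquad \sigma^2=\frac\kappa{\kappa+2\tau^2},\qquad B=\frac{\tau\sqrt L}{\kappa+2\tau^2}.$$

Vectors in $\mathbb R^{KM}$ are split into $K$ blocks of length $M$. A *type* is a subset of $[K]$ with size in $[(1-\alpha)D,D]$. A *null column* of type $S$ is standard Gaussian on the blocks in $S$ and zero elsewhere. The edges at a vertex $c$ form a type $S_c$. These $s$ types are distinct, because $A_{cc'}\le2\alpha D$.

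Draw a standard Gaussian $\mathbf v\in\mathbb R^{KM}$. The *planted column* $\mathbf u_c$ vanishes outside $S_c$, and has blocks
$$\mathbf u_{c,e}=\pm\sqrt{1-\kappa}\,\mathbf g_e+\sqrt\kappa\,\mathbf t_{c,e}+\tau\mathbf v_e,\qquad e\in S_c.\tag{6}$$
The two ends of each edge take opposite signs. All $\mathbf g_e$ and $\mathbf t_{c,e}$ are independent standard Gaussians, independent of $\mathbf v$.

Add independent null columns until every type has exactly $d_0$ columns, and shuffle within each type. There are at most $(K+1)^D$ types, so the number of columns is $d=d_0^{1+o(1)}$. Finally put $n=KM+1$ and
$$\mathbf w_j=\big(\mathbf u_j/\sqrt L,\ \sqrt{\gamma/s}\big),\qquad \mathbf x_j=\sqrt n\,\mathbf w_j/\|\mathbf w_j\|_2,\qquad \mathbf y=\big(\mathbf v,\ B\sqrt{\gamma s}+\sigma z_0\big),\tag{7}$$
with an independent $z_0\sim N(0,1)$. Let $\bar F$ index the planted columns, and set $\bar\beta_j=B\|\mathbf w_j\|_2/\sqrt n$ on $\bar F$.

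**Lemma 8** *In the ideal instance, $\mathbf y-X\bar\beta$ is $N(0,\sigma^2I)$ and independent of $(X,\bar\beta)$. With probability $1-o(1)$, uniformly over templates, Assumption 1 holds and all nonzero coefficients lie in $[(1-\delta)b_*,b_*]$.*

**Proof** Fix one coordinate of one edge. Let $u,u'$ be the two planted entries there, and $v$ the entry of $\mathbf v$. Then $u+u'=\sqrt\kappa(t+t')+2\tau v$, and $u-u'$ is independent of $(v,u+u')$. Hence
$$v-\frac\tau{\kappa+2\tau^2}(u+u')$$
has variance $\sigma^2$ and is independent of $(u,u')$. Different coordinates are independent, and $X\bar\beta=B\sum_c\mathbf w_c$. This proves the first claim.

We next control sums of the form $\sum_{e\in S}|\mathbf a_e^T\mathbf b_e-\mathbf E\,\mathbf a_e^T\mathbf b_e|$. Here $\mathbf a_e$ runs over the blocks of one column of type $S$. The vector $\mathbf b_e$ is either the same block, or the block of a planted column at a specified end of $e$. Each such sum is a maximum over at most $2^D$ choices of signs, so it exceeds $\alpha L$ with probability at most $2^Dd_0^{-2}$. We need at most $3d$ of them, so all are at most $\alpha L$ with probability $1-o(1)$.

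Let $G$ be the Gram matrix of the planted $\mathbf w_c$. The expected inner product of the two planted blocks on an edge is $M(\tau^2-(1-\kappa))$. Using $\tau^2\le\alpha$ and $\gamma/s\le\alpha$, we obtain three estimates:

- $|\,\|\mathbf w_j\|_2^2-1|\le3\alpha$ for all $j$;
- $G=G_0+E$, where $G_0=I-(1-\kappa)A/D+\gamma J/s$ and $\|E\|_2\le\|E\|_1\le4\alpha$;
- for $j\notin\bar F$, $(\mathbf w_c^T\mathbf w_j)_c=(\gamma/s)\mathbf 1+\mathbf r_j$ with $\|\mathbf r_j\|_1\le2\alpha$.

By Definition 6, $G_0\succeq I-(1-\lambda)J/s-\alpha I\succeq(\lambda-\alpha)I$. Thus $\rho_X(\bar F)\ge(\lambda-5\alpha)/(1+3\alpha)\ge\rho$.

The matrix $R=(I-(1-\kappa)A/D)^{-1}$ is symmetric with nonnegative entries, and $\|R\|_1\le1/\kappa$. The Sherman–Morrison formula gives
$$\|G_0^{-1}\|_1\le\|R\|_1+\frac{(\gamma/s)\|R\mathbf 1\|_1\|R\mathbf 1\|_\infty}{1+(\gamma/s)\|R\mathbf 1\|_1}\le\frac2\kappa.$$
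Since $\alpha\le\kappa/16$, it follows that $\|G^{-1}\|_1\le4/\kappa$. Also $G\mathbf 1=\lambda\mathbf 1+\mathbf h$ with $\|\mathbf h\|_\infty\le5\alpha$, so $\|G^{-1}\mathbf 1\|_1\le s(1+20\alpha/\kappa)/\lambda$. Therefore
$$\big\|G^{-1}\big((\gamma/s)\mathbf 1+\mathbf r_j\big)\big\|_1\le\gamma/\lambda+28\alpha/\kappa.$$
Normalizing the columns multiplies this by at most $\sqrt{(1+3\alpha)/(1-3\alpha)}$. By (4), $\mu_X(\bar F)\le\mu$.

Finally, for $j\in\bar F$,
$$\frac{\sqrt n\,\bar\beta_j}\sigma=\frac{\theta\sqrt{2\ln d_0}\,\|\mathbf w_j\|_2}{\sqrt{\kappa(\kappa+2\tau^2)}}.$$
The denominator lies in $[\kappa,\kappa+\alpha]$. The lower bound on $\bar\beta_j$ follows from (4) and $\ln d_0\sim\ln d$. The upper bound follows from $\kappa>\rho(1-\mu)$ and $\theta\sqrt{1+3\alpha}\le1$. ∎

The next lemma shows that one sample can be hidden among many samples from another law.

**Lemma 9** *Let $P$ have density $R$ with respect to $Q$. Insert one sample from $P$ at a uniformly random position among $h-1$ independent samples from $Q$. For any $T>0$, the result is within total variation distance $P(R>T)+\sqrt{T/h}$ of $Q^h$.*

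**Proof** The likelihood ratio is the average of $R$ over the $h$ samples. Split $R=R1_{R\le T}+R1_{R>T}$. Under $Q$, the first part has variance at most $T$, and the second has mean $P(R>T)$. So the $L_1$ distance of the average from $1$ is at most $\sqrt{T/h}+2P(R>T)$. ∎

The last lemma is the source of the constant $\sqrt2$ in (2). Shifting a null column of type $S$ by $\tau\mathbf v_S$ multiplies its density by
$$R_{\mathbf v}(\mathbf u)=\exp\big(\tau\mathbf u^T\mathbf v_S-\tau^2\|\mathbf v_S\|_2^2/2\big).$$

**Lemma 10** *Let $\mathbf u=\mathbf u'+\tau\mathbf v_S$, where $\mathbf u'$ is a null column of type $S$ independent of $\mathbf v$. Then $P(R_{\mathbf v}(\mathbf u)>d_0^{\theta})\le d_0^{-\delta^2/96}$.*

**Proof** Let $\omega=\delta/8$. Integrating first over $\mathbf u'$ and then over $\mathbf v$ gives
$$\mathbf E R_{\mathbf v}(\mathbf u)^\omega\le\big(1-\omega(1+\omega)\tau^2\big)^{-L/2}\le\exp\Big(\omega\,\frac{1+\omega}{1-\omega}\,\theta^2\ln d_0\Big).$$
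We have $\theta(1+\omega)/(1-\omega)\le(1-\delta/2)(1+\delta/3)\le1-\delta/6$. Markov's inequality bounds the probability by $d_0^{-\omega\theta\delta/6}$, and $\theta\ge1/2$. ∎

We also use a standard Gaussian identity. Let $\psi_r$ be the density of two standard Gaussian vectors in $\mathbb R^M$ with coordinatewise correlation $r$, relative to an independent pair. Under the independent pair,
$$\mathbf E\psi_r^2=(1-r^2)^{-M}.\tag{8}$$

## Appendix B. Proof of Theorem 2

The argument has the following plan. We turn rows of the array into Gaussian columns, so that equal entries can produce nearly opposite blocks. We do not know which rows are planted, so we shift all of these columns toward the response. We then add many null columns. They conceal the columns made from non-planted rows, and what remains is close to the ideal instance. A selector run on this instance reveals rows with many repeated entries, which do not exist under the null.

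**Parameters and preprocessing.** Let $d_0=N^{\lceil100k/\delta^2\rceil}$. Take $D$ large enough for Lemma 7, and so that
$$D\ge2C\lceil100k/\delta^2\rceil\ln(1/\kappa),\qquad D\delta^2/4\ge k+1,\qquad 5e^{-D/8}\le\delta^3.\tag{9}$$
The first inequality gives $\kappa^{-M}\le\sqrt N/\kappa$.

Let $p_N\le D^2/N$ be the probability that a uniform element of $[N]^D$ has a repeated entry. Independently with probability $p_N$, replace each row by a uniform tuple with a repeated entry. The non-planted rows are now independent and uniform on $[N]^D$. With probability $1-o(1)$, no planted row has changed.

**The test.** A *trial* with parameters $s\le q$ and $K\le qD/2$ runs as follows.

1. Give each cell an independent *mark* $r\in\{-q,\dots,q\}$. Each $r\ne0$ has probability $2^{-|r|}/3$, and $r=0$ has the remaining probability, which is at least $1/3$.
2. Draw independent uniform permutations $\pi_1,\dots,\pi_q$ of $[N]$. A cell with entry $a$ and mark $r\ne0$ gets the *label* $\ell=\pi_{|r|}(a)$, and the *tag* $e\in[K]$ congruent to $\ell$ modulo $K$. Keep a row only if its tags are distinct and form a type.
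3. Draw standard Gaussians $\mathbf v\in\mathbb R^{KM}$ and $\mathbf g_1,\dots,\mathbf g_N\in\mathbb R^M$. Turn each kept row into a column, in which a cell with mark $r$, label $\ell$ and tag $e$ fills block $e$ with
$$\mathrm{sgn}(r)\sqrt{1-\kappa}\,\mathbf g_\ell+\sqrt\kappa\,\mathbf t+\tau\mathbf v_e.$$
Here $\mathbf t$ is a fresh standard Gaussian for each cell.
4. Add null columns until each type has $d_0$ columns, shuffle within types, form $(X,\mathbf y)$ by (7), and run the selector.
5. Collect the rows whose columns were returned. Accept if there are $z\ge1$ of them and they hold at most $zD-(k+1)z$ distinct entries.

The test runs $\lceil Ne^{6qD^2}\rceil$ independent trials for every $(s,K)$ for which a type exists, and accepts if any trial does. Since $q=O(\ln N)$, it takes polynomial time.

**The null case.** Reveal the $zD$ cells of $z\le q$ given rows one at a time. Each repeats an earlier entry with probability at most $qD/N$. So the probability that any set of rows could pass step 5 is at most
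$$\sum_{z\ge1}m^z\,2^{zD}(qD/N)^{(k+1)z}=o(1).$$
This bound does not depend on the number of trials.

**Aligned trials.** In the planted case, condition on planted rows that satisfy Lemma 7. Fix a template that they contain, with $s$ vertices and $K$ edges, and consider a trial with these parameters. For each entry $a$, number the template edges whose cells hold $a$ as $1,2,\dots$. Call the trial *aligned* if three conditions hold:

- the two cells of an edge numbered $i$ have marks $i$ and $-i$;
- all other cells of planted rows have mark $0$;
- the $K$ edges receive distinct tags.

The marks are as required with probability at least $3^{-qD}2^{-\sum_a\Delta_a^2}$. Different edges have different pairs $(i,a)$, so each assignment of distinct tags has probability at least $(\lfloor N/K\rfloor/N)^K\ge(2K)^{-K}$. Since $K!\ge(K/e)^K$,
$$P(\text{aligned})\ge3^{-qD}\,2^{-5qD^2}(2e)^{-K}\ge e^{-6qD^2}.\tag{10}$$
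Alignment is independent of the entries and marks of the non-planted rows.

**Lemma 11** *Condition on the marks and permutations of an aligned trial. Then the law of $X$, $\mathbf y$ and the positions of the planted columns is within total variation distance $o(1)$ of an ideal instance for the template, uniformly in the conditioning.*

**Proof** Identify edges with their tags. The two cells of an edge have the same label and opposite signs, and different edges have different labels. So $\mathbf v$ and the columns of the template rows have exactly the law (6). The other planted rows are discarded.

Condition also on the tags of the non-planted cells. Their labels are then independent, and a label with tag $e$ is uniform on a residue class of size $N_e\ge\lfloor N/K\rfloor$. For large $N$, we have $N_e\ge\kappa^{-M}$. Given $\mathbf v$ and the codebook $\mathbf g$, the columns of non-planted rows are independent of one another and of the planted columns.

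Let $\mathbf u$ be one of these columns, of type $S$, and put $\mathbf u'=\mathbf u-\tau\mathbf v_S$. Its conditional density relative to a null column is $R=R_{\mathbf g}(\mathbf u')R_{\mathbf v}(\mathbf u)$, where
$$R_{\mathbf g}(\mathbf u')=\prod_{e\in S}\frac1{N_e}\sum_{\ell\equiv e}\psi_{\sqrt{1-\kappa}}(\mathbf u'_e,\pm\mathbf g_\ell).$$

Now average over $\mathbf g$ and $\mathbf v$. The mean of $R_{\mathbf g}(\mathbf u')$ equals the mean of $R_{\mathbf g}^2$ at an independent null column. On expanding each square, terms with different labels have mean $1$, and terms with equal labels have mean $\kappa^{-M}$ by (8). Hence
$$\mathbf ER_{\mathbf g}(\mathbf u')\le\prod_{e\in S}(1+\kappa^{-M}/N_e)\le2^D.$$
After this averaging, $\mathbf u'$ is a null column independent of $\mathbf v$. Markov's inequality and Lemma 10 give
$$P\big(R>d_0^{1-\delta/4}\big)\le2^Dd_0^{-\delta/4}+d_0^{-\delta^2/96}.$$

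Each type contains at least $d_0-m\ge d_0/2$ added null columns. Given $\mathbf v$, $\mathbf g$ and the planted columns, replace the columns of non-planted rows by null columns one at a time. Apply Lemma 9 at each step with $T=d_0^{1-\delta/4}$. After averaging, the total distance is at most
$$m\big(2^Dd_0^{-\delta/4}+d_0^{-\delta^2/96}+\sqrt2\,d_0^{-\delta/8}\big)=o(1),$$
by the choice of $d_0$. The final law is the ideal instance. ∎

**Success of an aligned trial.** By Lemmas 8 and 11, with probability at least $\delta-o(1)$ the selector returns a set $U$ of at least $\delta s$ template vertices. The number of edges inside $U$ is
$$\tfrac12\mathbf 1_U^TA\mathbf 1_U\ge\tfrac12D|U|\,(|U|/s-\alpha)\ge D\delta^2s/4\ge(k+1)s.$$
These edges are disjoint pairs of cells with equal entries, and at most $s$ rows are returned. So the trial accepts.

**Amplification.** The last probability is an average over the non-planted rows, which all trials share. Let $f$ be the acceptance probability of an aligned trial as a function of those rows. We know that $\mathbf Ef\ge\delta-o(1)$, and we now bound its variance.

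Let $Z$ be the set of non-planted rows with at least $(1-\alpha)D$ nonzero marks. Rows belong to $Z$ independently, with a probability $p\le e^{-D/8}$ by Hoeffding's inequality. The trial ignores the non-planted rows outside $Z$. So $f=\mathbf E_Zf_Z$, where $f_Z\in[0,1]$ depends only on the rows in $Z$.

Write the orthogonal Hoeffding decomposition as $f_Z=\sum_Tf_{Z,T}$, with $f_{Z,T}=0$ unless $T\subset Z$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}f=\sum_{T\ne\emptyset}\|\mathbf E_Zf_{Z,T}\|_{L_2}^2\le\sum_{T\ne\emptyset}p^{|T|}\,\mathbf E_Z\|f_{Z,T}\|_{L_2}^2\le p.$$
Chebyshev's inequality and (9) give $P(f<\delta/2)\le5p/\delta^2\le\delta$ for large $N$.

On any input with $f\ge\delta/2$, each trial with the correct $(s,K)$ accepts with probability at least $(\delta/2)e^{-6qD^2}$, by (10). The test then accepts with probability $1-o(1)$. This completes the proof of Theorem 2. ∎

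## Appendix C. Proof of Theorem 5

Let $c=\min\{\alpha,\ \delta/(8C\ln(2/\kappa))\}$, and fix $D\ge4/c^2$. Let $s$ be the largest even integer not exceeding $(\ln d_0)^2$. By Friedman's theorem, for large $s$ there is a simple $D$-regular graph on $s$ vertices with $\|A/D-J/s\|_2\le c$. It is a template, and every vertex set $T$ with $|T|\le cs$ spans at most $cD|T|$ edges.

Let $\mathbf P$ be its ideal instance. Let $\mathbf Q$ be obtained by replacing the planted columns with null columns. The first claim is Lemma 8, and the second holds by construction.

For a vertex set $T$, the density of the planted columns $(\mathbf u_i)_{i\in T}$ given $\mathbf v$, relative to null columns, is
$$\prod_{i\in T}R_{\mathbf v}(\mathbf u_i)\prod_{e\subset T}\Psi_e.\tag{11}$$
Here $\Psi_e$ is $\psi_{\kappa-1}$ evaluated at the two blocks on edge $e$, after subtracting $\tau\mathbf v_e$ from each.

Let $\mathcal A$ be the event that $R_{\mathbf v}(\mathbf u_i)\le d_0^\theta$ for every vertex and $\Psi_e\le(2/\kappa)^M$ for every edge. By (8), $\mathbf E_{\mathbf P}\Psi_e\le\kappa^{-M}$. With Lemma 10, this gives
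$$\mathbf P(\mathcal A^c)\le sd_0^{-\delta^2/96}+K2^{-M}=o(1).$$
Put $\mathbf P'=\mathbf P(\cdot\mid\mathcal A)$. The Cauchy–Schwarz inequality gives $|\mathbf E_{\mathbf P}f-\mathbf E_{\mathbf P'}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbf P}f}$. It remains to compare $\mathbf P'$ with $\mathbf Q$.

Let $\phi$ be the joint density of $\mathbf v$ and the planted columns under $\mathbf P'$, relative to their independent null law. Let $\phi=\sum_T\phi_T$ be its Hoeffding decomposition over the columns, given $\mathbf v$.

For $1\le|T|\le cs$, the marginal of $\phi$ on $\mathbf v$ and the columns in $T$ is at most (11) divided by $\mathbf P(\mathcal A)$. It vanishes unless the factors in (11) obey the bounds defining $\mathcal A$. Since $L\le2C\ln d_0$ for large $d_0$, this marginal is at most
$$2d_0^{\theta|T|}(2/\kappa)^{cL|T|}\le2d_0^{(1-\delta/4)|T|}.$$
The marginal has mean one, so its second moment obeys the same bound, and so does $\|\phi_T\|_{L_2}^2$. For $T=\emptyset$, we have $\|\phi_\emptyset-1\|_{L_2}^2\le1/\mathbf P(\mathcal A)-1=o(1)$.

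The likelihood ratio $d\mathbf P'/d\mathbf Q$ is the average of $\phi$ over the positions of the planted columns. Each $T$ therefore contributes $d_0^{|T|}$ orthogonal copies of $d_0^{-|T|}\phi_T$. A statistic of order $cs$ is orthogonal to all components with $|T|>cs$. Hence
$$|\mathbf E_{\mathbf P'}f-\mathbf E_{\mathbf Q}f|^2\le\mathrm{Var}_{\mathbf Q}f\cdot\Big(o(1)+2\sum_{t\ge1}\big(sd_0^{-\delta/4}\big)^t\Big)=o(1)\,\mathrm{Var}_{\mathbf Q}f.\qquad∎$$
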